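# A Sharp Collapse Threshold for Path-Wise Discovery in Edge-Caching Grids with Saturated Users or Large Catalogs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an information-centric network, a user who is waiting for a download is not yet a source for other users. We study this feedback in a grid of $n$ nodes with one server. Only the requester caches a content, copies have exponential lifetimes, a download takes time proportional to its hop count, and each user runs one download at a time. Let $\sigma$ be the sum, over all contents, of the one-hop transfer time divided by the mean lifetime. We prove that searching along the path to the server collapses exactly at $\sigma=1$ in two settings. For saturated users and any fixed catalog, the download rate per node stays bounded away from zero as $n\to\infty$ if and only if $\sigma<1$. For Poisson users, a sufficiently fast-growing catalog and mild conditions on popularity, the wait per request, in units of the think time, has order $1$, $n^{1/4}$ or $n^{1/2}$ according as $\sigma<1$, $\sigma=1$ or $\sigma>1$. We find the leading constants, and the threshold does not depend on popularity. In both settings expanding ring search does not collapse at any fixed $\sigma$. No independence between caches is assumed.

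## I. Introduction

Information-centric networks let nodes keep the content they retrieve and serve it to others. Azimdoost, Westphal and Sadjadpour [1] analyzed such networks when copies have limited lifetimes. In their model a node cycles through three periods. It holds a content for a time $T_1$ of mean $1/\mu$, does without it for a time $T_2$ of mean $1/\lambda$, and then downloads it in time

$$T_3=Bh/\gamma .$$

Here $B$ is the content size, $\gamma$ the download rate and $h$ the number of hops to the source. Their steady-state analysis drops $T_3$, so a node holds the content with probability $\rho=\lambda/(\lambda+\mu)$. They conclude that fixed rates give bounded latency, and that searching only along the path to the server scales as well as finding the nearest copy.

However, $T_3$ depends on the state of the other caches. Scarce copies make downloads long, and long downloads make copies scarce. This paper keeps $T_3$ in the cycle and asks three questions:

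1. Can this feedback destroy the benefit of caching in a large network, and at what lifetime?
2. How do latency and throughput scale on either side of that point, and what is the role of popularity?
3. Does the answer depend on the discovery mechanism?

A rough calculation suggests the answer. A node that holds a content with probability $\rho$ must download it at rate $\mu\rho$. A search along a path takes about $1/\rho$ hops, so the node spends a fraction $B\mu/\gamma$ of its time on this content, whatever $\rho$ is. If these fractions add up to more than one, slowing down cannot restore the balance. The nearest copy in the plane is only about $1/\sqrt\rho$ hops away, so with nearest-copy search slowing down does help.

We prove three Theorems for the grid with caching at the requester and exponential lifetimes. Theorem 1 establishes the threshold $\sum_k B_k\mu_k/\gamma=1$ for saturated users ($T_2=0$) and any fixed catalog, including a single content. Theorem 2 establishes the same threshold for Poisson users with unequal popularities, provided the catalog grows fast enough with $n$. It gives exact asymptotics below, at and above the threshold. Theorem 3 shows that expanding ring search has no threshold in either setting. Poisson users with a fixed catalog are not covered.

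Section II reviews related work and Section III defines the model. Section IV states and proves the Theorems. Section V gives two examples, and Section VI concludes.

## II. Related Work

The closest work is [1], continued in [2]. The discussion in [1] remarks that the request rate falls if users issue no requests during a download, and suggests compensating with longer holding times. It does not analyze the resulting system. Scaling laws for prescribed cache placements appear in [3]–[5]. There, delay has no effect on the placement.

Cohen and Shenker [6] showed that when replicas are proportional to popularity, the mean cost of blind search does not depend on popularity. The same cancellation underlies the rough calculation above. Their total number of replicas is fixed, so no collapse can occur.

Timer-based cache networks are analyzed exactly in [7]. Fetch delays are included for single caches in [8] and for finite hierarchies in [9], with request streams that do not slow down in response. Download throughput is related to the distance to a copy in [10]. Harmful feedback between delay and cache misses is also known in systems work. For example, [11] studies thrashing caused by a growing working set. To our knowledge, none of these works gives a threshold caused by the geometry of content discovery.

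The large-catalog limit in Theorem 2 is in the spirit of the characteristic-time approximation [12] and its justifications, such as [13]. The saturated model resembles a nearest particle system, where sharp critical values are also known [14], although here a delay is fixed by the configuration at request time. We use the standard rate conservation principle [15] and Kac's recurrence argument [16].

## III. Preliminaries

### A. Network Model

The nodes are the points $(x,y)\in\mathbb Z^2$ with $1\le |x|+|y|\le\ell$. They form a set $V$ of size $n=2\ell(\ell+1)$. A server at the origin permanently holds all contents, and adjacent lattice points are one hop apart. *Level* $i$ consists of the $4i$ nodes at distance $i$ from the server.

There are $m$ contents. Content $k$ has size $B_k$ and one-hop transfer time $\tau_k=B_k/\gamma$. A download over $h$ hops takes time $\tau_kh$. The source is chosen, and hands over the data, when the request is issued, so a later expiry at the source does not abort the download. As in the latency analysis of [1], there is no further congestion delay.

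Only the requester stores the content. It does so when the download ends, and keeps the copy for an independent exponential time of rate $\mu_k$. Equivalently, each pair $(v,k)$ has a Poisson process of *expiry marks* of rate $\mu_k$, and a mark deletes the copy if one is present. Define

$$s_k=\tau_k\mu_k,\qquad \sigma=\sum_{k=1}^m s_k .$$

### B. Content Discovery Algorithm

*1) Path-wise discovery.* Each node $v$ has a fixed parent $p(v)$, which may be any neighbor one level closer to the server. A request follows parents until it meets a copy.

*2) Expanding ring search.* A request is served by a nearest copy.

Let $X_v^k\in\{0,1\}$ indicate that $v$ holds $k$. Let $D_v^k\in[1,\ell]$ be the hop count to the source that discovery would return if $v$'s own cache were ignored. The access distance is

$$H_v^k=(1-X_v^k)D_v^k .$$

Adding copies cannot increase $D_v^k$ or $H_v^k$. Under path-wise discovery $D_v^k=1+H_{p(v)}^k$, where $H^k=0$ at the server.

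### C. Content Distribution in Steady-State

A node is *busy* if it has an unfinished download, and *free* otherwise. We consider two kinds of users.

*1) Saturated users.* A node requests a content as soon as its copy expires. It performs its downloads one at a time, in order of request. It is therefore free exactly when it holds all contents.

*2) Poisson users.* A free node requests content $k$ at rate $\lambda_k$. A local hit is served instantly, and a miss starts a download. A busy node issues no requests. We write $w_k=\lambda_k/\mu_k$.

For $m=1$ these are the cycle of [1] with $T_2=0$ and with exponential $T_2$, respectively.

The saturated system regenerates when all nodes are free. The Poisson system regenerates when all nodes are free and all caches are empty. For fixed $n$, each of these states is reached from anywhere in bounded time with probability bounded below. Each system therefore has a unique steady state, in which we set

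$$a_v=P(v\text{ is free}),\qquad \rho_v^k=E[X_v^k],\qquad h_v^k=E[H_v^k].$$

A bar denotes an average over $V$. Under path-wise discovery a node is influenced only by its ancestors. Every route is then an initial segment of the same half-infinite line, and we index these quantities by the level $i$.

For saturated users, let $r_v=\sum_k\mu_k\rho_v^k$ be the number of downloads per unit time. The mean duration of a download in the network is $(1-\bar a)/\bar r$.

A Poisson user completes $a_v\sum_k\lambda_k$ requests per unit time, so $a_v$ is its normalized throughput. The mean wait per request in the network is $(1-\bar a)/\bar a$, in units of the think time $1/\sum_k\lambda_k$.

For Poisson users the catalog may depend on $n$. Put

$$\Lambda=\max_k(\lambda_k+\mu_k),\quad \tau_*=\max_k\tau_k,\quad N=\frac{n\Lambda}{\min_k\mu_k},\quad \zeta=\Lambda\tau_*\ell\log N .$$

**Assumption (A).** The load $\sigma>0$ is fixed. There are constants $c_0,C_0>0$ with $w_k\ge c_0$ for all $k$ and $\sum_ks_kw_k\le C_0\sigma$. Finally, $\zeta\to0$ as $n\to\infty$.

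The last condition says that a single download is short compared with the time scales of any one content. For identical contents with fixed $\lambda$ and $\mu$, it means $m=\omega(\sqrt n\log n)$.

## IV. Theorem Statements and Proofs

**Theorem 1.** *Consider saturated users, path-wise discovery and a fixed catalog.*

1. *For every level, $\sum_ks_kh_i^k\ge(\sigma-1)i$. As $i\to\infty$,*
$$\sum_ks_kh_i^k=(\sigma-1)^+\,i+o(i).$$
2. *As $n\to\infty$, $\bar a\to(1-\sigma)^+$.*
3. *If $\sigma<1$, then $\liminf\bar r\ge(1-\sigma)\sum_k\mu_k$ and the mean duration of a download stays bounded. If $\sigma\ge1$, then $\bar r\to0$ and the mean duration tends to infinity.*

For a single content $a_v=\rho_v$. The average presence probability thus tends to $(1-B\mu/\gamma)^+$, whereas dropping $T_3$ gives $1$.

We prove Theorem 1 through three Lemmas. The first is an exact conservation law.

*Lemma 1.* For saturated users and either discovery rule,

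$$1-a_v=\sum_ks_kE[X_v^kD_v^k]. \tag{1}$$

Under path-wise discovery,

$$\sum_ks_kh_i^k=(\sigma-1)i+\sum_{j=1}^i a_j . \tag{2}$$

*Proof.* Node $v$ requests $k$ at rate $\mu_kX_v^k$, and each request adds $\tau_kD_v^k$ to its unfinished work. This work is bounded, and it decreases at unit rate while $v$ is busy. Equating its mean increase and mean decrease gives (1).

Under path-wise discovery $H_v^k=1+H_{p(v)}^k-X_v^kD_v^k$, so

$$h_v^k-h_{p(v)}^k=1-E[X_v^kD_v^k]. \tag{3}$$

Multiply by $s_k$, sum over $k$, use (1), and sum along the route. ∎

Equation (2) alone does not rule out a network in which, for $\sigma>1$, well-supplied regions coexist with starved ones. The next Lemma does.

*Lemma 2.* In the setting of Theorem 1,

$$\limsup_{I\to\infty}\frac1I\sum_{i=1}^Ia_i\le(1-\sigma)^+ .$$

*Proof.* Fix integers $K\le R$ and a node $i>R$ of the line. Let $\mathcal E_R$ be the event that every content has a copy in the window $\{i-R,\dots,i\}$. Let $\mathcal O_R^k$ be the event that $k$ has exactly one copy there.

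Let $Y$ be $\mathbf 1_{\mathcal E_R}$ times the unfinished work of those downloads at node $i$ that have at most $K$ hops. Then $0\le Y\le C_K:=K\sum_k\tau_k$. The process $Y$ has three properties.

- If node $i$'s copy of $k$ expires while $\mathcal E_R$ holds and $D_i^k\le K$, then $\mathcal E_R$ continues to hold and $Y$ increases by $\tau_kD_i^k$.
- $Y$ decreases continuously only when $i$ is busy and $\mathcal E_R$ holds, and then at rate at most $1$.
- $Y$ jumps down only when the last copy of some content in the window expires.

The mean increase of $Y$ equals its mean decrease. Discarding any other upward jumps gives

$$\sum_ks_kE[X_i^kD_i^k;\,D_i^k\le K,\ \mathcal E_R]\le P(i\text{ busy},\ \mathcal E_R)+C_K\sum_k\mu_kP(\mathcal O_R^k). \tag{4}$$

Since a node is busy exactly when it lacks a content, every term depends only on the caches in the window at one instant.

Set $X_j^k=1$ for $j\le0$, choose $i$ uniformly from $\{1,\dots,I\}$, and view the cache configuration from node $i$. Take a sequence of $I$ attaining the limit superior. By compactness, along a subsequence the law of this configuration converges weakly to a shift-invariant law $Q$ on $(\{0,1\}^m)^{\mathbb Z}$. The limit superior equals $Q(0\text{ free})$, and (4) holds under $Q$ at site $0$.

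By shift invariance, the $Q$-probability that content $k$ has a leftmost copy at site $j$ does not depend on $j$, so it is zero. The same holds for a rightmost copy. Hence the set of copies of each content is almost surely empty or unbounded in both directions.

Let $\mathcal E$ be the shift-invariant event that every content has a copy somewhere. As $R\to\infty$, we get $\mathbf 1_{\mathcal E_R}\to\mathbf 1_{\mathcal E}$ and $\mathbf 1_{\mathcal O_R^k}\to0$ almost surely. Letting $R\to\infty$ and then $K\to\infty$ in (4) yields

$$\sum_ks_kE_Q[X_0^kD_0^k;\mathcal E]\le Q(0\text{ busy},\ \mathcal E).$$

Following Kac, shift the $d$-th term below by $d-1$ sites:

$$
\begin{aligned}
E_Q[X_0^kD_0^k;\mathcal E]&=\sum_{d\ge1}Q(X_0^k=1,\ D_0^k\ge d,\ \mathcal E)\\
&=\sum_{d\ge1}Q(\text{the first copy of }k\text{ in }[0,\infty)\text{ is at }d-1,\ \mathcal E)=Q(\mathcal E).
\end{aligned}
$$

Thus $Q(0\text{ busy},\mathcal E)\ge\sigma Q(\mathcal E)$. A free node holds every content, so

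$$Q(0\text{ free})=Q(\mathcal E)-Q(0\text{ busy},\mathcal E)\le(1-\sigma)Q(\mathcal E)\le(1-\sigma)^+ .\qquad∎$$

*Lemma 3.* For saturated users, with $\mu_\Sigma=\sum_k\mu_k$,

$$\bar r\,e^{-m\mu_\Sigma/\bar r}\le\mu_\Sigma\,\bar a\le\bar r .$$

*Proof.* The second inequality follows from $\rho_v^k\ge a_v$.

For the first, let $T$ be the time from a request at $v$ to the end of its download. It is determined when the request is issued. At most $m$ requests are outstanding, so by Little's law the mean of $T$ over requests is at most $m/r_v$.

With conditional probability $e^{-\mu_\Sigma T}$, node $v$ has no expiry mark during this time, and it becomes free when this download ends. Free periods begin at the rate at which they end, namely $\mu_\Sigma a_v$. Jensen's inequality gives $\mu_\Sigma a_v\ge r_ve^{-m\mu_\Sigma/r_v}$. The right side is convex in $r_v$, so we may average over $v$. ∎

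*Proof of Theorem 1.* The left side of (2) is nonnegative, so $\sum_{j\le i}a_j\ge(1-\sigma)^+i$. Together with Lemma 2 this gives

$$\sum_{j\le i}a_j=(1-\sigma)^+i+o(i).$$

Part 1 now follows from (2). Part 2 follows by summation by parts in $\bar a=n^{-1}\sum_i4ia_i$. Part 3 follows from Part 2 and Lemma 3. ∎

**Theorem 2.** *Consider Poisson users and path-wise discovery under Assumption (A). If $\sigma=1$, assume also that $\zeta=o(n^{-3/4})$. Let $\chi=\sum_ks_k/w_k$. If $\sigma>1$, let $\theta$ be the positive root of*

$$\Psi(\theta):=\sum_ks_k\frac{\theta w_k}{1+\theta w_k}=1 .$$

*As $n\to\infty$, the following values are correct up to a factor $1+o(1)$, uniformly in $k$ and in $\log n\le i\le\ell$.*

| | $\sigma<1$ | $\sigma=1$ | $\sigma>1$ |
|---|---|---|---|
| $h_i^k$ | $\dfrac1{(1-\sigma)w_k}$ | $\dfrac1{w_k}\sqrt{\dfrac{2i}{\chi}}$ | $\dfrac i{1+\theta w_k}$ |
| $a_i$ | $1-\sigma$ | $\sqrt{\dfrac{\chi}{2i}}$ | $\dfrac\theta i$ |
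| $\bar a$ | $1-\sigma$ | $\dfrac43\sqrt{\dfrac\chi{2\ell}}$ | $\dfrac{2\theta}\ell$ |

*In particular, the mean wait per request, in units of the think time, is $\Theta(1)$, $\Theta(n^{1/4})$ and $\Theta(n^{1/2})$ in the three cases.*

The proof has two parts. Lemma 4 traps the true system between two systems of independent caches, and Lemma 5 solves the resulting recursion.

For $b\in[0,\infty)^V$, let $G_v^k(b)$ be the mean of $H_v^k$ when the $X_u^k$ are independent with odds $b_uw_k$, that is, with probabilities $b_uw_k/(1+b_uw_k)$. Define

$$F_v(b)=\Big(1+\sum_k\lambda_k\tau_kG_v^k(b)\Big)^{-1}.$$

Then $G$ is nonincreasing and $F$ is nondecreasing in $b$. Since $\lambda_k\tau_k=s_kw_k$, we have $(1+C_0\sigma\ell)^{-1}\le F_v\le1$. Inequalities between vectors are coordinatewise.

*Lemma 4.* Consider Poisson users under (A), with either discovery rule, and put $\varepsilon=\max(1/n,\,6\zeta^{1/3})$. There is an absolute constant $C$ such that, for all large $n$, there are vectors $b^-,b^+$ with

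$$b^-\ge e^{-C\varepsilon}F(b^-),\qquad b^+\le e^{C\varepsilon}F(b^+), \tag{5}$$

and, for all $v$ and $k$,

$$
\begin{gathered}
b_v^--N^{-2}\le a_v\le b_v^++N^{-2},\\
G_v^k(b^+)-N^{-2}\le h_v^k\le G_v^k(b^-)+N^{-2}.
\end{gathered}\tag{6}
$$

*Proof.* **Step 1: construction.** Start in steady state and divide time into slots $j=0,1,\dots$ of length $\delta=\varepsilon/\Lambda$. By the choice of $\varepsilon$,

$$\frac{\varepsilon^2\delta}{\tau_*\ell}\ge216\log N . \tag{7}$$

In particular, every download lasts at most $\tau_*\ell\le\varepsilon\delta$.

For each node $v$, content $k$ and slot $j$, draw an independent Poisson set of points of rate $\lambda_k$ in $[0,\delta]$. A point $x$ becomes a request for $k$ when $v$ has accumulated $x$ units of free time in that slot. Points that are not reached are discarded. Together with the expiry marks, this realizes the model. Let $A_v(j)$ be the fraction of slot $j$ in which $v$ is free, so that $E A_v(j)=a_v$.

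**Step 2: independent bounds on the caches.** Let $S=\lceil N^2\rceil+1$ and $b\in[0,1]^V$. Call a slot *active* for $(v,k)$ if it has a point $x\le b_v\delta$. For $j\ge S$ define two indicators.

- $L_v^k(b,j)=1$ if and only if some slot $j'\in[j-S,j-2]$ is active and slots $j',\dots,j$ contain no expiry mark for $(v,k)$.
- $U_v^k(b,j)=0$ if and only if some slot $j'\in[j-S+1,j-1]$ contains such a mark and none of the slots $j'-1,\dots,j$ is active.

Each family is independent over the pairs $(v,k)$. A download ends no later than the slot after the one in which it starts. Hence, throughout slot $j$,

$$
\begin{aligned}
A_v\ge b_v\text{ in slots }j-S,\dots,j\ &\Longrightarrow\ X_v^k\ge L_v^k(b,j),\\
A_v\le b_v\text{ in slots }j-S,\dots,j\ &\Longrightarrow\ X_v^k\le U_v^k(b,j).
\end{aligned}\tag{8}
$$

Put $p=1-e^{-\lambda_kb_v\delta}$, $q=1-e^{-\mu_k\delta}$, $\kappa=(1-p)(1-q)$ and $\pi=p/(1-\kappa)$. Summing over the latest eligible active slot for $L$, and over the latest eligible marked slot for $U$, gives

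$$P(L=1)=\pi(1-q)^3(1-\kappa^{S-1}),$$
$$P(U=0)=(1-\pi)(1-p)^2(1-\kappa^{S-1}).$$

Suppose $b_v\ge1/n$, and let $\rho=b_vw_k/(1+b_vw_k)$. Because $(\lambda_k+\mu_k)\delta\le\varepsilon$, we have

$$\pi=\rho e^{O(\varepsilon)},\quad 1-\pi=(1-\rho)e^{O(\varepsilon)},\quad p\le\varepsilon\rho,\quad q\le\varepsilon(1-\rho).$$

Also $\mu_k\delta\ge1/N$, $\rho\ge c_0/(n+c_0)$ and $1-\rho\ge1/N$. So for large $n$,

$$\kappa^{S-1}\le e^{-N}\le\varepsilon\min(\rho,1-\rho).$$

It follows that, for an absolute constant $c$, the odds of $L_v^k=1$ are at least $e^{-c\varepsilon}b_vw_k$ and the odds of $U_v^k=1$ are at most $e^{c\varepsilon}b_vw_k$. The statement for $L$ is trivial when $b_v=0$.

**Step 3: improving a lower bound.** Fix $v$, $j$ and $b$, write $L=L(b,j)$, and set $y=e^{-3\varepsilon}F_v(e^{-c\varepsilon}b)$. Let $R_k$ count the points of $(v,k)$ in slot $j$ that lie in $[0,y\delta]$. Define

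$$Z=\sum_k\tau_kR_kH_v^k(L),$$

where $H_v^k(L)$ is evaluated in the configuration $L$. The summands are independent, and $R_k$ is independent of $L$. By Step 2,

$$y\delta+EZ\le e^{-3\varepsilon}\delta\le(1-2\varepsilon)\delta .$$

Suppose that $X\ge L$ throughout slot $j$ and that $A_v(j)<y$. Then only points in $[0,y\delta]$ become requests. The busy time in the slot exceeds $(1-y)\delta$, and it is at most $Z+\varepsilon\delta$, allowing for one download carried over from the previous slot. Hence $Z>EZ+\varepsilon\delta$.

To bound the probability of this last event, take $\beta=\varepsilon/(6\tau_*\ell)$ and use $e^x-1\le(1+\varepsilon/6)x$ for $0\le x\le\varepsilon/6$ twice:

$$
\begin{aligned}
Ee^{\beta\tau_kR_kH_v^k(L)}&=E\exp\!\big(\lambda_ky\delta\,(e^{\beta\tau_kH_v^k(L)}-1)\big)\\
&\le1+(1+\varepsilon/2)\,\beta\,E[\tau_kR_kH_v^k(L)].
\end{aligned}
$$

Thus $Ee^{\beta Z}\le\exp((1+\varepsilon/2)\beta EZ)$. Since $EZ\le\delta$, Markov's inequality and (7) give

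$$P(Z>EZ+\varepsilon\delta)\le e^{-\beta\varepsilon\delta/2}\le N^{-18}. \tag{9}$$

**Step 4: improving an upper bound.** Write $U=U(b,j)$ and set $y=e^{2\varepsilon}F_v(e^{c\varepsilon}b)$. We may assume $y<1$, since otherwise $A_v(j)\le y$ trivially. Define $R_k$ as before with this $y$. Define $\tilde U_v^k\le U_v^k$ in the same way as $U_v^k$, but ignoring the points of slot $j$. Let

$$Z'=\sum_k\tau_k\mathbf 1\{R_k\ge1\}\,(1-\tilde U_v^k)\,D_v^k(U).$$

The summands are independent and lie in $[0,\tau_*\ell]$. The three random factors in each summand are independent, and $P(R_k\ge1)\ge e^{-\varepsilon}\lambda_ky\delta$. By Step 2,

$$y\delta+EZ'\ge e^{-\varepsilon}y\delta/F_v(e^{c\varepsilon}b)\ge(1+\varepsilon)\delta .$$

Suppose that $A\le b$ in slots $j-S,\dots,j$ and that $A_v(j)>y$. Then all points in $[0,y\delta]$ become requests, and their downloads end within the slot. If $\tilde U_v^k=0$, the first request for $k$ is a miss, and by (8) it travels at least $D_v^k(U)$ hops. Hence $Z'<(1-y)\delta$.

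Put $x=EZ'-(1-y)\delta\ge\varepsilon\delta$. The Chernoff lower-tail bound and (7) give

$$P\big(Z'<(1-y)\delta\big)\le\exp\Big(-\frac{x^2}{2\tau_*\ell\,(x+\delta)}\Big)\le\exp\Big(-\frac{\varepsilon^2\delta}{4\tau_*\ell}\Big)\le N^{-18}. \tag{10}$$

**Step 5: iteration.** Define deterministic vectors by $\underline b^0=0$, $\overline b^0=1$ and

$$\underline b^{t+1}=e^{-3\varepsilon}F(e^{-c\varepsilon}\underline b^t),\qquad \overline b^{t+1}=\min\{1,\ e^{2\varepsilon}F(e^{c\varepsilon}\overline b^t)\}.$$

The first sequence is nondecreasing and the second is nonincreasing. For $t\ge1$ and large $n$, all their coordinates lie in $[1/n,1]$.

Let $J=(n^3+1)S$. Consider the events in (9) with $b=\underline b^t$ and those in (10) with $b=\overline b^t$, for all $t\le n^3$, all nodes and all slots $S\le j\le J$. They are defined from the Poisson points and marks alone, and there are $O(N^9)$ of them. With probability $1-O(N^{-9})$ none occurs. In that case (8) and induction on $t$ give

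$$\underline b^t\le A(j)\le\overline b^t\qquad\text{for }t\le n^3\text{ and }tS\le j\le J .$$

Consequently $L(\underline b^t,J)\le X\le U(\overline b^t,J)$ throughout slot $J$, for every $t\le n^3$.

Between $t=1$ and $t=n^3$, the sum $\sum_v\log\underline b_v^t$ increases by at most $n\log n$. So some $t<n^3$ has $\underline b^{t+1}\le e^\varepsilon\underline b^t$. Likewise some $t'<n^3$ has $\overline b^{t'+1}\ge e^{-\varepsilon}\overline b^{t'}$.

The vectors $b^-=e^{-c\varepsilon}\underline b^t$ and $b^+=e^{c\varepsilon}\overline b^{t'}$ satisfy (5) with $C=c+4$. Taking expectations in slot $J$, and using Step 2 and $H\le\ell$, gives (6). ∎

For $z>0$, define $\alpha_i$ and $g_i^k$ by $g_0^k=0$ and

$$g_i^k=\frac{1+g_{i-1}^k}{1+\alpha_iw_k},\qquad \alpha_i\Big(1+\sum_ks_kw_kg_i^k\Big)=z . \tag{11}$$

The second equation reads $\varphi(\alpha_i;g_{i-1})=z$, where

$$\varphi(x;g)=x+\sum_ks_k(1+g^k)\frac{xw_k}{1+xw_k}.$$

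This function increases strictly from $0$ to $\infty$ in $x$, so (11) has a unique solution with $\alpha_i>0$. It is also nondecreasing in $g$.

*Lemma 5.* Consider path-wise discovery.

(a) If $b\ge zF(b)$, then $b_v\ge\alpha_i$ and $G_v^k(b)\le g_i^k$ for every node $v$ of level $i$. If $b\le zF(b)$, the reverse inequalities hold.

(b) Under the hypotheses of Theorem 2 and with $z=e^{\pm C\varepsilon}$, the quantities $\alpha_i$ and $g_i^k$ have the asymptotics stated there for $a_i$ and $h_i^k$. This holds uniformly in $k$ as $n,i\to\infty$ with $i\le\ell$.

*Proof.* (a) Independence gives

$$G_v^k(b)=\frac{1+G_{p(v)}^k(b)}{1+b_vw_k},\qquad \frac{b_v}{F_v(b)}=\varphi\big(b_v;G_{p(v)}(b)\big).$$

Suppose $b\ge zF(b)$ and $G_{p(v)}(b)\le g_{i-1}$. Then $\varphi(b_v;g_{i-1})\ge z$, so $b_v\ge\alpha_i$, and hence $G_v(b)\le g_i$. Induction on the level proves the claim. The reverse case is symmetric.

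(b) By (A) and the Cauchy–Schwarz inequality, $\sigma/C_0\le\chi\le\sigma/c_0$. The map $g_{i-1}\mapsto g_i$ is monotone and $g_1\ge g_0$. Hence $g_i^k$ is nondecreasing and $\alpha_i$ is nonincreasing in $i$. By (11),

$$g_i^k-g_{i-1}^k=1-\alpha_iw_kg_i^k\ge0 . \tag{12}$$

Let $M_i=\sum_ks_kg_i^k$ and $d_i=M_i-M_{i-1}\ge0$. Summing (12) with weights $s_k$, and then with weights $s_k/w_k$, gives

$$d_i=\alpha_i+\sigma-z,\qquad \chi-d_i/c_0\le\alpha_iM_i\le\chi . \tag{13}$$

Since $d_i$ is nonincreasing, $M_i\ge id_i$, and therefore

$$i\,\alpha_id_i\le\chi . \tag{14}$$

*Case $\sigma<1$.* Here $\alpha_i\ge z-\sigma$, which is bounded away from zero. By (14), $d_i=O(1/i)$, so $\alpha_i\to1-\sigma$.

*Case $\sigma=1$.* Put $\eta=1-z$. The extra hypothesis on $\zeta$ gives $|\eta|\sqrt\ell\to0$. Since $d_i=\alpha_i+\eta$, inequality (14) gives $d_i\le\sqrt{\chi/i}+|\eta|=O(i^{-1/2})$. Hence $M_i=O(\sqrt i)$. By (13),

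$$M_i^2-M_{i-1}^2=2\alpha_iM_i+2\eta M_i-d_i^2=2\chi+O(i^{-1/2})+O(|\eta|\sqrt\ell).$$

Summing gives $M_i\sim\sqrt{2\chi i}$, and then $\alpha_i\sim\chi/M_i\sim\sqrt{\chi/(2i)}$.

In both cases take $j=i-\lfloor i^{3/4}\rfloor$. Iterating (11) from level $j$, and using (12), gives

$$\frac{1-(1+\alpha_jw_k)^{-(i-j)}}{\alpha_jw_k}\le g_i^k\le\frac1{\alpha_iw_k}.$$

Since $\alpha_j\sim\alpha_i$, $(i-j)\alpha_j\to\infty$ and $w_k\ge c_0$, we obtain $g_i^k\sim1/(\alpha_iw_k)$ uniformly in $k$.

*Case $\sigma>1$.* Assumption (A) gives

$$\frac1{C_0\sigma}\le\theta\le\frac1{(\sigma-1)c_0}.$$

The contents with $w_k\le2C_0$ carry at least half of $\sum_ks_k$, so $\Psi'$ is bounded below on $[0,2\theta]$. Fix $\xi\in(0,1)$ and put $\theta_\pm=(1\pm\xi)\theta$. For some constant $c'>0$ and all large $n$,

$$\Psi(\theta_+)\ge z,\qquad \Psi(\theta_-)\le z-c'\xi .$$

First take $b_v=\theta_+/i$ on level $i$. Induction gives exactly $G_v^k(b)=i/(1+\theta_+w_k)$. Hence $b_v/F_v(b)=\theta_+/i+\Psi(\theta_+)\ge z$.

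Next take $b_v=\theta_-/(i+i_0)$ with $i_0=\lceil\theta/(c'\xi)\rceil$. The same induction gives $G_v^k(b)\le(i+i_0)/(1+\theta_-w_k)$. Hence $b_v/F_v(b)\le\theta/i_0+\Psi(\theta_-)\le z$.

Part (a) now yields

$$\frac{\theta_-}{i+i_0}\le\alpha_i\le\frac{\theta_+}i,\qquad \frac i{1+\theta_+w_k}\le g_i^k\le\frac{i+i_0}{1+\theta_-w_k}.$$

Let $n,i\to\infty$ and then $\xi\to0$. ∎

*Proof of Theorem 2.* By Lemma 4 and Lemma 5(a), $a_i$ and $h_i^k$ lie between the solutions of (11) for $z=e^{-C\varepsilon}$ and $z=e^{C\varepsilon}$, up to an additive error $N^{-2}$. This error is negligible, because $w_k\le N$ and so every value in the table is $\Omega(1/N)$. Lemma 5(b) gives the first two rows.

The third row follows from $\bar a=n^{-1}\sum_i4ia_i$, in which the levels below $\log n$ contribute $O(n^{-1}\log^2n)$. The orders of the waiting time follow because $\chi$ and $\theta$ are bounded above and away from zero. ∎

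**Theorem 3.** *Consider expanding ring search and any $\sigma>0$.*

1. *For saturated users, every $n$ and every content $k$,*
$$\bar\rho^k\ge\frac{\min_j\mu_j}{2\max_j\mu_j}\cdot\frac1{(1+4\sigma)^2}.$$
*The mean hop count of a download of $k$ is at most $4/\sqrt{\bar\rho^k}$.*
2. *For Poisson users under (A) and all large $n$, every node and content satisfy*
$$a_v\ge\frac{c_1}{(1+\sigma)^2},\qquad h_v^k\le C_1(1+\sigma),$$
*where $c_1,C_1>0$ depend only on $c_0$ and $C_0$.*

*Lemma 6.* If $v$ has level $i$ and $0\le d<i$ is an integer, then at least $(d+1)^2/4$ nodes of $V$ lie within $d$ hops of $v$.

*Proof.* Move $\lceil d/2\rceil$ hops from $v$ toward the server. The lattice ball of radius $j=\lfloor d/2\rfloor$ around that point lies in $V$ and within $d$ hops of $v$. It has $2j^2+2j+1\ge(d+1)^2/4$ points. ∎

*Proof of Theorem 3.* 1) Around each node $v$ holding $k$, place the ball of radius $\lceil D_v^k/2\rceil-1$. Two holders $u,v$ are at least $\max(D_u^k,D_v^k)$ hops apart, so these balls are disjoint. Lemma 6 gives $\sum_vX_v^k(D_v^k)^2\le16n$. By the Cauchy–Schwarz inequality,

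$$\frac1n\sum_vE[X_v^kD_v^k]\le4\sqrt{\bar\rho^k}. \tag{15}$$

Dividing by $\bar\rho^k$ gives the bound on the hop count.

Let $j$ maximize $\bar\rho^j$. By (1) and (15),

$$1-\bar\rho^j\le1-\bar a\le4\sigma\sqrt{\bar\rho^j},$$

so $\bar\rho^j\ge(1+4\sigma)^{-2}$.

Now let $k\ne j$. Requests for $j$ issued while $v$ holds $k$ occur at rate at most $\mu_j\rho_v^k$. While a request for $k$ is outstanding, at most one request for $j$ is issued, because it queues behind the request for $k$. Thus $\mu_j\rho_v^j\le(\mu_j+\mu_k)\rho_v^k$. Averaging over $v$ completes Part 1.

2) Take $b^-$ from Lemma 4 and put $\beta=\min(1,\min_vb_v^-)>0$. By Lemma 6,

$$G_v^k(b^-)\le\sum_{d\ge1}(1+\beta c_0)^{-d^2/4}\le\frac{C_2}{\sqrt\beta},$$

where $C_2$ depends only on $c_0$. If $\beta<1$, apply (5) at a minimizing node. For large $n$ it gives

$$\tfrac12\le\beta\big(1+C_0C_2\sigma/\sqrt\beta\big)\le\sqrt\beta\,(1+C_0C_2\sigma).$$

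So in all cases $\beta\ge\frac14(1+C_0C_2\sigma)^{-2}$, and (6) finishes the proof. ∎

## V. Discussion

We illustrate the results with two examples. The first concerns the choice of lifetime. The second shows that the growth of the access distance does not depend on the formula $T_3=Bh/\gamma$.

### 1) Example 1

Suppose all contents have the same mean lifetime $1/\mu$. Then $\sigma<1$ means

$$\frac1\mu>\frac1\gamma\sum_kB_k .$$

In words, a copy must outlive the time needed to send the whole catalog across one hop.

In Theorem 2, the request rates affect the constants but cannot move this threshold. This includes Zipf popularity $\lambda_k=\lambda(m/k)^\nu$ with $0\le\nu<1$, equal sizes and fixed $\lambda,\mu$. In that case $\zeta=O(m^{\nu-1}\sqrt n\log(nm))$, so the hypotheses hold when $m$ is a large enough power of $n$.

Below the threshold, the access distance is $1/(1-\sigma)$ times the value $\mu/\lambda_k$ obtained by dropping $T_3$. Above it, with identical contents, the access distance is a fraction $1-1/\sigma$ of the distance to the server, whatever the fixed request rate.

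For a sense of scale, take $10^6$ identical contents of 1 MB and $\gamma=100$ Mb/s. A mean lifetime of one day gives $\sigma\approx0.93$ and $1/(1-\sigma)=13.5$. A mean lifetime of twelve hours gives $\sigma\approx1.85$ and $1-1/\sigma=0.46$.

The rate $\gamma$ may itself fall with $n$. In [1] it is $O(W/\sqrt n)$ on the grid, where $W$ is the channel bandwidth. Equation (2) holds for every $n$, and for one content with saturated users it gives $h_i\ge(1-1/\sigma)i$. At that download rate, with $B$ and $W$ fixed, a bounded access distance requires lifetimes of order at least $\sqrt n$.

### 2) Example 2

Keep saturated users and path-wise discovery, and route each request along its column to the horizontal axis and then along the axis. Now let the completion times be determined by any scheduler that has a steady state and does not know future expiry marks. Assume only that downloads are separate unicast transfers and that a node receives at most $W$ bits per second. Let $\Phi=\sum_kB_k\mu_k$, and suppose that $\Phi>W$ are fixed.

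Node $v$ generates traffic $t_v=\sum_kB_k\mu_kE[X_v^kD_v^k]$, in bit-hops per second. The backlog is bounded, so $\sum_vt_v\le nW$. Let $h_v=\Phi^{-1}\sum_kB_k\mu_kh_v^k$ be the weighted access distance. Identity (3) uses no property of the delays, so

$$h_v-h_{p(v)}=1-t_v/\Phi .$$

In a half-column of length $L$ whose nodes generate total traffic $t$, the node at height $y$ therefore has $h_v\ge(y-t/\Phi)^+$. The sum of $h_v$ over this half-column is at least $\frac12((L-t/\Phi)^+)^2$. There are fewer than $4\ell$ half-columns, and their total length is $2\ell^2$. By convexity,

$$\bar h\ge\frac{\big((2\ell^2-nW/\Phi)^+\big)^2}{8\ell n}=(1-o(1))\Big(1-\frac W\Phi\Big)^2\frac\ell4 .$$

With these routes, no such scheduler can keep the mean access distance below order $\sqrt n$ once $\sum_kB_k\mu_k>W$.

## VI. Conclusion and Future Work

We restored the download time to the cache cycle of [1], on a grid with caching at the requester and exponential lifetimes. For saturated users with a fixed catalog, and for Poisson users under the large-catalog conditions of Theorem 2, path-wise discovery collapses exactly when $\sum_kB_k\mu_k/\gamma$ reaches one. Expanding ring search does not collapse at any fixed load in either setting. The two mechanisms scale alike when downloads are treated as instantaneous, but their latencies can differ by a factor of order $\sqrt n$ once users wait.

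Several questions remain open. We expect the same threshold for Poisson users with a fixed catalog, but have not proved it. For saturated users we have not determined how fast the throughput vanishes, or the exact growth of the access distance at $\sigma=1$. It would also be useful to know whether caching along the delivery path removes the collapse, and how the threshold changes in the random network of [1], where each hop inspects $\Theta(\log n)$ caches.
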